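# Sharp Growth Rate of the Controller Order in Cooperative Output Regulation of Stable Linear Agents with Inexact Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning-based distributed internal model designs now allow digraphs with cycles, but they treat the data as exact. We ask how large the controller must be when the data only confine the follower model to a set. The leader generates $k$ sinusoids. The followers are identical, square and stable, with no zeros at the leader's frequencies. They run a common linear time-invariant controller of bounded gain, driven by relative measurements, which must work on every digraph with normalized spectral gap at least $\gamma$. We obtain two main results. First, consider single-input single-output followers under output feedback, and suppose the phases of the possible models at the $j$th frequency have spread $2\theta_j$ and differ from that of one of these models by less than $90^\circ$. Then the least controller order, divided by $\ln(1/\gamma)$, tends to $\sum_j 1/\ln\cot(\theta_j/2)$ as $\gamma\to0$. Second, for multi-input multi-output followers known to within a small error $\varepsilon$, the least order is $k\ln(1/\gamma)/(\ln(1/\varepsilon)+O(1))+O(1)$, with or without relative state measurements. The gain bound can be dropped for nonminimum phase followers under output feedback. The lower bounds rest on a sharp gain–phase inequality for rational functions of given degree.

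## I. Introduction

The cooperative output regulation problem (CORP) asks a group of followers to track references and reject disturbances generated by a leader that only some of them can observe. It is usually solved by a distributed observer [1] or a distributed internal model [2]. The second approach extends the internal model principle [3] to networks. It needs only relative measurements, its controller order does not depend on the network, and it tolerates sufficiently small model errors.

These features make the approach attractive when the model must be learned. Reference [4] combined it with reinforcement learning for single-input single-output (SISO) followers on acyclic digraphs. Lin and Huang [5] used a normalized virtual tracking error to treat multi-input multi-output (MIMO) followers on digraphs with cycles. Their feedback gain depends on the digraph only through a lower bound $\gamma$ on its spectral gap, and is proportional to $1/\gamma$. An output feedback design was recently given in [6].

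However, noisy data determine a set of models. The robustness provided by the internal model principle is qualitative, and does not say whether one controller can serve the whole set when $\gamma$ is small. Several works bear on this question. Reference [7] related the uncertainty tolerated by observer-based protocols to the Laplacian spectrum. Reference [8] gave design conditions for uncertain heterogeneous followers. Reference [9] showed that high-order consensus laws with fixed gains lose stability in growing networks. Graph-independent designs exist when the agents measure their own outputs and exchange controller states [10], and [11] adapts the controller order to the complexity of the tracked motion. To our knowledge, the controller order forced jointly by the network and the model error has not been determined.

In this paper, we determine its growth rate. We consider identical, square, stable followers, a leader with $k$ sinusoids, and a common linear time-invariant controller that has bounded gain and uses only relative measurements.

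First, for SISO followers under output feedback, with phase errors below $90^\circ$, we find the limit of the least order divided by $\ln(1/\gamma)$. It depends on the model set only through the phase spreads at the leader's frequencies (Theorem 1).

Second, for MIMO followers with a small model error $\varepsilon$, we give lower and upper bounds whose leading terms agree (Theorems 2 and 3). The leading term does not depend on the number of outputs. For SISO followers, the largest error that a controller of order $d\ge 2k$ can tolerate scales as $\gamma^{1/(2\lfloor d/(2k)\rfloor)}$.

For small errors, no growth occurs on acyclic or undirected graphs. The growth is therefore the price of admitting directed cycles when the data are inexact.

Several classical ideas are used. The decoupling by eigenvalues of a normalized Laplacian is from [12]. Hyperbolic geometry was applied to robust stabilization, without order constraints, in [13]. Unbounded controller order is known in strong stabilization [14]. Our design iterates the low-gain tuning argument of [15], [16], and resembles the geometric pole–zero ladders used to approximate constant-phase loops [17], [18].

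Section II formulates the problem. Section III develops the tools and solves the SISO case. Section IV treats MIMO followers and the required model accuracy. Section V concludes the paper.

**Notation.** $\mathbf i$ is the imaginary unit, and $\mathbb C_\pm$ are the open right and left half planes. $|\cdot|$ is the Euclidean norm or its induced norm. $\sigma(\cdot)$ and $\rho(\cdot)$ are the spectrum and the spectral radius. The degree of a rational function is the larger of the degrees of its coprime numerator and denominator. The letters $c,c'$ denote positive constants that may change from line to line and do not depend on $\gamma$, $\varepsilon$ or the controller.

## II. Preliminary

Following [5], consider
$$\dot x_i=Ax_i+Bu_i+E_iv,\quad e_i=Cx_i+Fv,\quad \dot v=Sv,\qquad i=1,\dots,N,\tag{1}$$
where $x_i\in\mathbb R^n$ and $u_i,e_i\in\mathbb R^m$. The model $M=(A,B,C)$ has transfer matrix $P(s)=C(sI-A)^{-1}B$. It is only known to lie in a compact set $\mathbb M$. We fix a nominal member $M_0=(A_0,B_0,C_0)\in\mathbb M$, with transfer matrix $P_0$.

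**Assumption 1.** The minimal polynomial of $S$ is $\prod_{j=1}^k(s^2+\omega_j^2)$, where $0<\omega_1<\dots<\omega_k$.

**Assumption 2.** For each model in $\mathbb M$, $A$ is Hurwitz and every $P(\mathbf i\omega_j)$ is nonsingular.

The communication digraph has nodes $0,\dots,N$, weights $a_{ij}\ge0$, no self-loops, and a spanning tree rooted at the leader $0$. Let
$$\alpha_{ij}=a_{ij}\Big/\sum_{l=0}^Na_{il},\qquad W=[\alpha_{ij}]_{i,j=1}^N,\qquad \hat H=I-W.$$
The matrix $\hat H$ is denoted by $DH$ in [5]. For $0<\gamma<1$, let $\mathbb G_\gamma$ be the class of all such digraphs, of any size, whose *spectral gap* $\min\operatorname{Re}\sigma(\hat H)$ is at least $\gamma$.

The normalized virtual tracking error and the relative state are
$$\hat e_{vi}=e_i-\sum_{j=1}^N\alpha_{ij}e_j,\qquad \hat x_{vi}=x_i-\sum_{j=1}^N\alpha_{ij}x_j .$$
Every follower uses the same real controller
$$\dot z_i=A_cz_i+B_c\zeta_i,\qquad u_i=C_cz_i+D_c\zeta_i,\qquad z_i\in\mathbb R^d.\tag{2}$$
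For *output feedback*, $\zeta_i=\hat e_{vi}$ and we put $\bar C=C$. For *state feedback*, $\zeta_i=\operatorname{col}(\hat e_{vi},\hat x_{vi})$ and $\bar C=\operatorname{col}(C,I)$. The controller of [5] is of the second type, with $d=2km$.

**Problem 1.** Given $\mathbb M$ and $\gamma$, find a controller (2) with the following property. For every digraph in $\mathbb G_\gamma$, every model in $\mathbb M$, and all $E_i,F$, the closed loop is exponentially stable when $v=0$, and $e_i(t)\to0$ for all $i$ and all initial states.

Let $K(s)=-C_c(sI-A_c)^{-1}B_c-D_c$.

**Definition 1.** The *gain* of (2) is $g=|K(1)|\in[0,\infty]$. We set $\hat g=1$ if (2) is an output feedback controller and $\det P_0$ has a zero in $\mathbb C_+$. Otherwise we set $\hat g=1+g$.

The gain is measured off the imaginary axis because an internal model has poles on that axis. Any fixed positive number could replace the point $1$.

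Put $G(s)=\bar C(sI-A)^{-1}B$, $L=KG$, and
$$\mathcal A(\lambda)=\begin{bmatrix}A+\lambda BD_c\bar C&BC_c\\ \lambda B_c\bar C&A_c\end{bmatrix},\qquad \chi(s,\lambda)=\det(sI-\mathcal A(\lambda)).$$
Taking Schur complements gives
$$\frac{\chi(s,\lambda)}{\det(sI-A)}=\det\begin{bmatrix}I-\lambda D_cG&-C_c\\-\lambda B_cG&sI-A_c\end{bmatrix}=\det(sI-A_c)\det(I+\lambda L).\tag{3}$$
Hence, for a fixed controller and a fixed $s\in\mathbb C_+$, whether $\chi(s,\lambda)=0$ depends on the model and on $\lambda$ only through $\lambda G(s)$.

Define the disc
$$\Lambda_\gamma=\{\lambda:|\lambda-1|\le1-\gamma\}=\{\lambda:2\operatorname{Re}\lambda\ge|\lambda|^2+\gamma(2-\gamma)\}.\tag{4}$$

**Lemma 1.** Under Assumptions 1 and 2, the following hold for each model.

(a) If $\mathcal A(\lambda)$ is Hurwitz for all $\lambda\in\Lambda_\gamma$, the closed loop is stable on every digraph in $\mathbb G_\gamma$.

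(b) If (2) solves Problem 1, then $\chi\ne0$ on $\mathbb C_+\times\Lambda_\gamma$. Moreover, for $\lambda\in[\gamma,1]$, $\mathcal A(\lambda)$ is Hurwitz and $(I+\lambda L)^{-1}$ vanishes at each $\mathbf i\omega_j$.

*Proof.* Triangularizing $\hat H$ shows that the closed loop is stable if and only if $\mathcal A(\lambda)$ is Hurwitz for all $\lambda\in\sigma(\hat H)$. Since $W$ is nonnegative, $\rho(W)\in\sigma(W)$. Thus the gap equals $1-\rho(W)$, and $\sigma(\hat H)\subset\Lambda_\gamma$ on $\mathbb G_\gamma$. This proves (a).

For (b), take a directed ring in which each follower gives weight $a\in[0,1-\gamma]$ to its predecessor and weight $1-a$ to the leader. This digraph is in $\mathbb G_\gamma$, and its eigenvalues are $1-ae^{2\pi\mathbf il/N}$. As $a,l,N$ vary, these numbers cover $[\gamma,1]$ and are dense in $\Lambda_\gamma$. Continuity of eigenvalues gives the claims on $\chi$ and $\mathcal A$.

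Finally, take $N=1$, $F=0$ and $E_1=BE'$ with $E'$ arbitrary. Let $\Sigma=(I+L)^{-1}$. If $Sv_0=\mathbf i\omega_jv_0$, the corresponding steady-state error is $P(\mathbf i\omega_j)\Sigma(\mathbf i\omega_j)E'v_0e^{\mathbf i\omega_jt}$. Hence $\Sigma(\mathbf i\omega_j)=0$. The last claim follows from $(I+\lambda L)^{-1}=\Sigma(\lambda I+(1-\lambda)\Sigma)^{-1}$. ∎

## III. Minimal Controller Order with Normalized Virtual Tracking Error

Near each leader frequency, the loop gain must fall from about $1/\gamma$ to about $1$. Directed cycles and model errors together keep its phase away from $\pm90^\circ$ during this fall. We first bound how far a rational function can fall under such a restriction.

### A. A Gain–Phase Inequality

Let $0<\theta<\pi/2$. A function has *margin* $\theta$ on a set if its values there are finite, nonzero, and contained in one closed sector with vertex $0$ and opening $\pi-2\theta$.

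**Lemma 2.** If a complex rational function $Z$ of degree at most $D$ has margin $\theta$ on a closed disc, then on that disc
$$\max|Z|\le\cot^{2D}(\theta/2)\,\min|Z|.\tag{5}$$

*Proof.* We may assume that the degree is exactly $D\ge1$, and that $|\arg Z|\le\alpha:=\pi/2-\theta$ on the disc. Both extrema are attained on the boundary. A Möbius change of variable turns the disc into the closed lower half plane and puts the extrema at $0$ and $\infty$. Then
$$Z(x)=Z(\infty)\prod_{h=1}^D\frac{x-a_h}{x-b_h},\qquad \operatorname{Im}a_h>0,\quad\operatorname{Im}b_h>0.$$

Let $Q(x)=Z(\infty)\prod_h(x-a_h)(x-\bar b_h)$. For real $x$, $Q(x)$ is a positive multiple of $Z(x)$. Write $Q=e^{\mathbf i\alpha}U+e^{-\mathbf i\alpha}V$ with real polynomials $U,V$. At each real point, $U$ and $V$ are nonnegative and not both zero. The same is true of their coefficients of $x^{2D}$.

Consequently, for every $w\in\mathbb C_+$, the polynomial $Q_w=wU+w^{-1}V$ has degree $2D$ and no real root. Its roots in the upper half plane are the $a_h$ when $w=e^{\mathbf i\alpha}$, and the $b_h$ when $w=e^{-\mathbf i\alpha}$. By continuity, it always has exactly $D$ such roots $x_h(w)$.

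By the residue theorem,
$$\Psi(w)=\frac1D\sum_{h=1}^D\operatorname{Log}x_h(w)$$
is analytic on $\mathbb C_+$, and $0<\operatorname{Im}\Psi<\pi$. Thus $e^\Psi$ maps $\mathbb C_+$ into the upper half plane. The Schwarz–Pick lemma gives
$$|\Psi'(w)|\le\frac{|(e^\Psi)'(w)|}{\operatorname{Im}e^{\Psi(w)}}\le\frac1{\operatorname{Re}w}.$$
Integrating along the unit circle, we obtain
$$\frac1D\left|\ln\left|\frac{Z(0)}{Z(\infty)}\right|\right|\le|\Psi(e^{\mathbf i\alpha})-\Psi(e^{-\mathbf i\alpha})|\le\int_{-\alpha}^{\alpha}\frac{d\varphi}{\cos\varphi}=2\ln\cot\frac\theta2 .\qquad∎$$

**Remark 1.** For $D=1$, equality in (5) is the familiar relation between the gain ratio and the peak phase of a lead compensator. A cascade of $D$ such compensators on widely separated time scales approaches equality, so (5) is sharp. A product bound of similar form, in terms of Hankel singular values, appears in balanced stochastic truncation [19].

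We also need local versions that count only the zeros near one frequency.

**Lemma 3.** Let $Z$ be a ratio of two Hurwitz polynomials of degree $D\ge1$, with $\operatorname{Re}Z>0$ on $\mathbb C_+$. Suppose $Z$ has margin $\theta$ on $\{\operatorname{Re}s\ge0,\ |s-\mathbf i\omega|\le r\}$. Let $\nu$ be the number of roots of the numerator in $|s-\mathbf i\omega|<r$, and let $J=\ln|Z(\mathbf i\omega+r)/Z(\mathbf i\omega)|$.

(a) If $\theta\le1$, then $J\le2\nu\ln(1/\theta)+11D$.

(b) If $0<\eta<\min(\theta,1)$, then $J\le2\nu\ln\cot\frac{\theta-\eta}2+c\sqrt D$, where $c$ depends only on $\theta$ and $\eta$.

*Proof.* Shift and scale so that $\omega=0$ and $r=1$. List the roots of both polynomials as $a_1,\dots,a_{2D}$, with signs $\varsigma_h=1$ for the numerator and $\varsigma_h=-1$ for the denominator. For $t>0$, define
$$f(t)=\ln|Z(t)|,\qquad \beta(t)=\sum_{|a_h|<t}\varsigma_h,\qquad \Omega(t)=\sum_h\min\Big(\frac{|a_h|}t,\frac t{|a_h|}\Big).$$
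We measure sets of $t$ by $dt/t$. Note that $\int_0^\infty\Omega\,dt/t=4D$.

We have $tf'(t)=\sum_h\varsigma_h\operatorname{Re}\frac t{t-a_h}$ and $|t-a_h|\ge\max(t,|a_h|)$. Together with the Schwarz–Pick lemma for $Z$, this gives
$$|tf'-\beta|\le\Omega,\qquad |tf'|\le1,\qquad |\beta|\le1+\Omega.\tag{6}$$

(a) By (6), $tf'\le\Omega$ both when $\beta\le0$ and when $\beta\ge2$. Hence $J$ is at most $4D$ plus the measure of $T=\{t<1:\beta(t)=1\}$.

Let $t\in T$ differ from all $|a_h|$, and follow $\arg Z$ along the right semicircle of radius $t$. Write $s-a_h$ as $s(1-a_h/s)$ if $|a_h|<t$, and as $-a_h(1-s/a_h)$ otherwise. Since $2\arcsin x\le\pi x$ on $[0,1]$, the change of argument is at least $\pi-\pi\Omega(t)$. It is also at most $\pi-2\theta$. Thus $\Omega(t)\ge2\theta/\pi$.

The integral of $\Omega$ over the set where all its terms are below $\theta$ is at most $4D\theta$. So the part of $T$ in that set has measure at most $2\pi D$. Every other point of $T$ is within a factor $1/\theta$ of some $|a_h|$.

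The moduli $|a_h|$ cut $(0,\infty)$ into intervals on which $\beta$ is constant. A numerator root must be passed before the first interval with $\beta=1$, and between any two such intervals. Hence at most $\nu$ of them meet $(0,1)$. Each contributes at most $2\ln(1/\theta)$ to the remaining part of $T$. Since $4+2\pi<11$, (a) follows.

(b) Choose $t_1\in[e^{-\sqrt D},1]$ with $\Omega(t_1)\le4\sqrt D$. By (6), the function $Z_1=\prod_{|a_h|<t_1}(s-a_h)^{\varsigma_h}$ has degree at most $\nu+1+4\sqrt D$.

Let $t_2=\eta t_1/(8D)$. On the disc $|s-t_2|\le t_2$, each remaining root satisfies $|\operatorname{Log}(1-s/a_h)|\le\eta/(2D)$. On this disc, therefore, $Z$ is a constant multiple of $Z_1e^\psi$ with $|\psi|\le\eta$ and $\psi(0)=0$. In particular, $Z_1$ has margin $\theta-\eta$ there. Lemma 2 gives
$$f(t_2)-f(0)\le2(\nu+1+4\sqrt D)\ln\cot\frac{\theta-\eta}2+\eta .$$
By (6), $f(1)-f(t_2)\le\sqrt D+\ln(8D/\eta)$. Adding the two bounds proves (b). ∎

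### B. A Positive Real Function of the Closed Loop

Suppose (2) solves Problem 1, and let $\chi$ and $L$ refer to $M_0$. For $\gamma<\lambda_0\le\lambda_1/2\le1/2$, define
$$Y=(I+\lambda_0L)(I+\lambda_1L)^{-1},\qquad Z=\frac1m\operatorname{tr}Y,\qquad \lambda(t)=\frac{\lambda_0+\lambda_1t}{1+t}.\tag{7}$$

**Lemma 4.** Under Assumptions 1 and 2, the following hold.

(a) For $s\in\mathbb C_+$ and $t\ne-1$, $-t\in\sigma(Y(s))$ if and only if $\chi(s,\lambda(t))=0$. Also, $\lambda(t)\in\Lambda_\gamma$ when $\operatorname{Re}t\ge0$, so $\sigma(Y(s))\subset\mathbb C_+$.

(b) $Z$ is a ratio of real Hurwitz polynomials of degree $n+d$, $\operatorname{Re}Z>0$ on $\mathbb C_+$, and $Z(\mathbf i\omega_j)=\lambda_0/\lambda_1$.

(c) For each $s_1\in\mathbb C_+$ there is $c>0$, depending only on $s_1$ and $M_0$, such that $\hat g\lambda_0/\lambda_1\le c$ implies $\rho(Y(s_1))\ge c/\hat g$.

*Proof.* We have
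$$Y=\frac{\lambda_0}{\lambda_1}I+\Big(1-\frac{\lambda_0}{\lambda_1}\Big)(I+\lambda_1L)^{-1}=I-(\lambda_1-\lambda_0)(I+\lambda_1L)^{-1}L.\tag{8}$$
By Lemma 1, $Y$ is stable and $Y(\mathbf i\omega_j)=(\lambda_0/\lambda_1)I$. By (3),
$$\det(tI+Y)=(1+t)^m\chi(s,\lambda(t))/\chi(s,\lambda_1).$$
The map $\lambda(\cdot)$ sends the closed right half plane, including $\infty$, onto the disc with diameter $[\lambda_0,\lambda_1]$. This disc lies in the interior of $\Lambda_\gamma$. Hence (a) holds, and the eigenvalues of $Y(s)$, $s\in\mathbb C_+$, stay in one compact subset of $\mathbb C_+$. It follows that $\operatorname{Re}Z>0$ on the closed right half plane.

Differentiating (3) in $\lambda$ and using (8) gives
$$Z=1-\frac{(\lambda_1-\lambda_0)\,\partial_\lambda\chi(s,\lambda_1)}{m\,\chi(s,\lambda_1)}.$$
Here $\chi(\cdot,\lambda_1)$ is monic and Hurwitz of degree $n+d$, and $\partial_\lambda\chi$ has lower degree. This proves (b).

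For (c), we first find $s_0\in\mathbb C_+$ with $a:=\rho(Y(s_0))\ge c/\hat g$. Suppose output feedback is used and $\det P_0(s_0)=0$. The closed-loop transfer matrix $(I+\lambda_1L)^{-1}K$ is stable, so (8) shows that $I-Y(s_0)$ is singular. Thus $a\ge1$. In the remaining case take $s_0=1$. Then $|L(1)|\le c'g$, and (8) gives $a\ge\frac1{2(1+c'g)}-\frac{\lambda_0}{\lambda_1}$, which suffices.

The function
$$\operatorname{Re}\operatorname{tr}\big[Y(Y+aI)^{-1}\big]=\sum_{z\in\sigma(Y)}\operatorname{Re}\frac z{z+a},$$
with eigenvalues counted by multiplicity, is positive and harmonic on $\mathbb C_+$. It is at least $1/2$ at $s_0$ and at most $m\rho(Y(s_1))/a$ at $s_1$. Harnack's inequality proves (c). ∎

### C. Controller Construction

We raise the controller's response at each leader frequency in steps, using lightly damped oscillators, and add the internal model last.

**Lemma 5.** Let Assumptions 1 and 2 hold. Suppose that for each $j$ there are a nonsingular $\Pi_j\in\mathbb C^{m\times m}$ and matrices
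$$R_0=0,\qquad R_h=R_{h-1}+b_hf_hf_h^T,\quad h=1,\dots,\nu_j,$$
with $b_h>0$ and $f_h\in\mathbb R^m$, such that
$$\operatorname{Re}\big[1+b_hf_h^T(\Theta+R_{h-1})^{-1}f_h\big]>0\quad(1\le h\le\nu_j),\qquad \sigma(\Theta+R_{\nu_j})\subset\mathbb C_+\tag{9}$$
for every $\Theta=(\lambda P(\mathbf i\omega_j)\Pi_j)^{-1}$ with $\lambda\in\Lambda_\gamma$ and $M\in\mathbb M$. Then Problem 1 is solved by an output feedback controller of order $2\sum_j(\nu_j+m)$, whose gain can be made arbitrarily small.

*Proof.* The inverses in (9) exist by induction and the matrix determinant lemma.

We first describe one step. Suppose a controller $K$ makes $\mathcal A(\lambda)$ Hurwitz on $\Lambda_\gamma\times\mathbb M$. Add a complex state
$$\dot\xi_i=(\mathbf i\omega-a\delta)\xi_i+\delta V\hat e_{vi},\qquad a\in\{0,1\},\quad\omega>0,\tag{10}$$
and add $-2\operatorname{Re}(U\xi_i)$ to $u_i$. This adds to $K$ the term
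$$\frac{\delta UV}{s-\mathbf i\omega+a\delta}+\frac{\delta\bar U\bar V}{s+\mathbf i\omega+a\delta}.\tag{11}$$
Let $\Phi=(I+\lambda PK)^{-1}\lambda P$. We claim that stability on $\Lambda_\gamma\times\mathbb M$ is preserved for all small $\delta>0$, provided that on this set
$$\sigma(aI+V\Phi(\mathbf i\omega)U)\subset\mathbb C_+.\tag{12}$$

Otherwise there are $\delta_l\to0$, convergent parameters in $\Lambda_\gamma\times\mathbb M$, and closed-loop eigenvalues $s_l$ with $\operatorname{Re}s_l\ge0$. At $\delta=0$ the closed loop is block triangular, so a subsequence of $s_l$ tends to $\pm\mathbf i\omega$. Since $\Lambda_\gamma$ is invariant under conjugation, we may take the limit to be $\mathbf i\omega$. Eliminating the old states and the conjugate copy of (10) gives
$$\det\Big(\frac{s_l-\mathbf i\omega}{\delta_l}I+aI+V\Phi(\mathbf i\omega)U+o(1)\Big)=0.$$
This contradicts (12) and proves the claim.

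Start from $K=0$, which is stabilizing by Assumption 2, and treat the frequencies in turn. If $K(\mathbf i\omega_j)=\Pi_jR$, then $\Phi(\mathbf i\omega_j)\Pi_j=(\Theta+R)^{-1}$. At $\omega_j$, take $\nu_j$ steps with $a=1$, $U=b_h\Pi_jf_h$ and $V=f_h^T$. Then take one step with $a=0$, $U=\Pi_j$ and $V=I$.

By (11), a step with $a=1$ changes $K(\mathbf i\omega_j)$ by $UV+O(\delta)$. Every step changes $K$ by $O(\delta)$ at the other leader frequencies and at $s=1$. By compactness, (9) survives small complex perturbations of the $R_h$. Choosing each $\delta$ small enough therefore ensures (12) at every step and keeps the gain as small as desired.

By Lemma 1(a), the network is stable. All its signals thus converge to sums of sinusoids with frequencies $\omega_j$. The states (10) with $a=0$ are bounded, so $\hat e_{vi}$ has no steady-state component at any $\omega_j$. Hence $\hat e_{vi}\to0$. Since $\hat H$ is nonsingular, $e_i\to0$. ∎

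### D. The Exact Rate for SISO Followers

**Assumption 3.** $m=1$, and $\operatorname{Re}[P(\mathbf i\omega_j)/P_0(\mathbf i\omega_j)]>0$ for all models in $\mathbb M$ and all $j$.

Let $\varphi_j^+\in[0,\pi/2)$ and $\varphi_j^-\in(-\pi/2,0]$ be the largest and smallest arguments of this ratio over $\mathbb M$. The phase uncertainty at $\omega_j$ is $\theta_j=(\varphi_j^+-\varphi_j^-)/2$.

**Theorem 1.** Let Assumptions 1–3 hold, and fix $g_0\in(0,\infty)$. Let $d^*(\gamma)$ be the least order of an output feedback controller (2) with gain at most $g_0$ that solves Problem 1. Then
$$\lim_{\gamma\to0}\frac{d^*(\gamma)}{\ln(1/\gamma)}=\sum_{j=1}^k\frac1{\ln\cot(\theta_j/2)},\tag{13}$$
where a term with $\theta_j=0$ is zero. If $P_0$ has a zero in $\mathbb C_+$, then (13) also holds with no gain restriction.

*Proof. Upper bound.* Choose $\Pi_j$ so that $|\arg(P(\mathbf i\omega_j)\Pi_j)|\le\theta_j$ on $\mathbb M$. The numbers $\Theta$ in Lemma 5 then satisfy
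$$c\le|\Theta|\le c'/\gamma,\qquad |\arg(-\Theta)|\ge\pi/2-\theta_j.$$
Fix $1<\kappa_j<\cot^2(\theta_j/2)$. Take $f_h=1$ and $R_h=\frac c2\kappa_j^{h-1}$ for $h\ge1$, stopping as soon as $R_h>c'/\gamma$. The second condition in (9) then holds.

The first condition says that $-\Theta$ lies outside the closed disc with diameter $[R_{h-1},R_h]$. For $h=1$, this follows from $|\Theta|\ge c$. For $h\ge2$, the points of that disc have arguments of modulus at most $\arcsin\frac{\kappa_j-1}{\kappa_j+1}<\pi/2-\theta_j$. Lemma 5 gives
$$d^*(\gamma)\le\sum_j\frac{2\ln(1/\gamma)}{\ln\kappa_j}+O(1).$$
Divide by $\ln(1/\gamma)$, let $\gamma\to0$, and then let $\kappa_j\to\cot^2(\theta_j/2)$.

*Lower bound.* Fix $\eta\in(0,1)$ so small that $|\varphi_j^\pm|+2\eta<\pi/2$ for all $j$, and $3\eta<\theta_j$ whenever $\theta_j>0$. Let $P_j^\pm$ attain $\varphi_j^\pm$. Choose $r>0$ so that the $2k$ discs $|s\mp\mathbf i\omega_j|\le r$ are disjoint and, on the disc about $\mathbf i\omega_j$, the ratios $P_j^\pm/P_0$ are finite and nonzero with arguments within $\eta$ of $\varphi_j^\pm$.

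Take a controller of order $d=d^*(\gamma)$. Use (7) with $\lambda_0=\Gamma\gamma$ and $\lambda_1=1/\Gamma$, where $\Gamma>1$ is a constant chosen below and $\gamma$ is small.

Let $s\in\mathbb C_+$ with $|s-\mathbf i\omega_j|\le r$. Let $t\ne0$ satisfy $0\le\arg t\le\psi:=\pi/2+\varphi_j^+-2\eta$, and note that $\psi<\pi$. For $a>0$ we have $\cos(\psi/2)(a+|t|)\le|a+t|\le a+|t|$. Hence
$$0\le\arg\lambda(t)\le\psi,\qquad \lambda_0\cos(\psi/2)\le|\lambda(t)|\le\lambda_1/\cos(\psi/2).$$
The number $\lambda'=\lambda(t)P_0(s)/P_j^+(s)$ therefore satisfies $|\arg\lambda'|\le\pi/2-\eta$. For a large $\Gamma$ independent of $\gamma$, it also satisfies $2\gamma/\sin\eta\le|\lambda'|\le\sin\eta$. By (4), $\lambda'\in\Lambda_\gamma$.

Lemma 1(b) for the model $P_j^+$, together with (3), now shows that $\chi(s,\lambda(t))\ne0$ for $M_0$. By Lemma 4(a), $Z(s)\ne-t$. The same argument with $P_j^-$ covers $-\pi/2+\varphi_j^-+2\eta\le\arg t\le0$. If $\theta_j>0$, it follows by continuity that $Z$ has margin $\theta_j-2\eta$ on the closed right half of the disc about $\mathbf i\omega_j$.

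By Lemma 4, $Z(\mathbf i\omega_j)=\Gamma^2\gamma$ and $|Z(\mathbf i\omega_j+r)|\ge c/\hat g$. In both cases of the theorem, $\hat g$ is bounded. Let $\nu_j$ count the numerator roots of $Z$ in the open disc about $\mathbf i\omega_j$. For $\theta_j>0$, Lemma 3(b) gives
$$2\nu_j\ln\cot\frac{\theta_j-3\eta}2\ge\ln(1/\gamma)-c'\sqrt{n+d}.$$
The numerator is real, so $2\sum_j\nu_j\le n+d$. By the upper bound, $\sqrt{n+d}=o(\ln(1/\gamma))$. Summing the resulting bounds on $2\nu_j$, and letting first $\gamma\to0$ and then $\eta\to0$, proves (13). ∎

**Remark 2.** Theorem 1 remains true if each follower may have a different model in $\mathbb M$. The lower bound is immediate. For the controller of Lemma 5, let $T_i=L_i/(1+L_i)$. Since $\chi_i(s,\lambda)/\chi_i(s,1)=1+(\lambda-1)T_i(s)$, we have $|T_i(s)|<1/(1-\gamma)$ for $\operatorname{Re}s\ge0$. The network's characteristic polynomial is $\prod_i\chi_i(s,1)\det(I-\operatorname{diag}(T_i)W)$. It is Hurwitz because $\rho(\operatorname{diag}(T_i)W)\le\max_i|T_i|\,\rho(W)<1$. Regulation follows as before.

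TABLE I evaluates (13) for one sinusoid.

**TABLE I. Asymptotic cost of a tenfold decrease in $\gamma$**

| Phase uncertainty | $\pm1^\circ$ | $\pm10^\circ$ | $\pm30^\circ$ | $\pm60^\circ$ |
|---|---|---|---|---|
| Additional states per follower | 0.49 | 0.95 | 1.75 | 4.19 |

## IV. Further Results on Model Accuracy and MIMO Followers

We now allow any $m$ and let the accuracy vary. Let Assumption 1 hold, let $A_0$ be Hurwitz, and let every $P_0(\mathbf i\omega_j)$ be nonsingular. Consider
$$\mathbb M_\varepsilon=\{(A,B,C):|A-A_0|,\ |B-B_0|,\ |C-C_0|\le\varepsilon\},\qquad 0<\varepsilon\le\varepsilon_0 .$$
The constants $\varepsilon_0\le1$, $c_1$ and $c_2$ below depend only on $M_0$ and $S$. We take $\varepsilon_0$ sufficiently small, so that in particular Assumption 2 holds.

**Remark 3.** Suppose the matrices are estimated from linear regressions with data matrices of full rank. Suppose also that the noise has a known norm bound, and that its actual norm is at most half of that bound. Then the set of consistent models lies between two such balls about the true model, with radii proportional to the noise bound. The results below therefore apply to such data.

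### A. A Lower Bound Relating Order, Gain and Accuracy

**Theorem 2.** Under the assumptions of this section, every output or state feedback controller (2) that solves Problem 1 for $\mathbb M_\varepsilon$ satisfies
$$\gamma\hat g\ge(c_1\varepsilon)^{(n+d)/k+1}.\tag{14}$$
If $m=1$, it also satisfies
$$\gamma\hat g\ge c(d)\,\varepsilon^{2\lfloor d/(2k)\rfloor},\tag{15}$$
where $c(d)>0$ depends only on $d$, $M_0$ and $S$.

*Proof.* By decreasing $c_1$ and $c(d)$, we may assume that $\gamma\hat g$ is below a small constant. Use (7) with $\lambda_0=2\gamma$ and $\lambda_1=1$.

*Step 1: real model errors produce complex factors.* Let $X(s)=(sI-A_0)^{-1}B_0$. Since $P_0(\mathbf i\omega_j)$ is nonsingular, $B_0$ has full column rank. So does
$$\operatorname{Im}X(\mathbf i\omega_j)=-\omega_j(\omega_j^2I+A_0^2)^{-1}B_0 .$$
Hence $\operatorname{Im}(\varrho X(s))$ has a uniformly bounded real left inverse $X^\sharp$ for $|s-\mathbf i\omega_j|\le r$ and complex $\varrho$ near $1$, if $r$ is small. We also take $r$ so small that the $2k$ closed discs of radius $r$ about $\pm\mathbf i\omega_j$ are disjoint and miss $\sigma(A_0)$.

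For fixed $s$ and $\varrho$, define the real matrices
$$\Delta_A=(\operatorname{Im}\varrho)B_0X^\sharp,\qquad \Delta_B=(\operatorname{Re}\varrho-1)B_0-\Delta_A\operatorname{Re}(\varrho X(s)).$$
They have norm $O(|\varrho-1|)$ and satisfy $(sI-A_0-\Delta_A)\varrho X(s)=B_0+\Delta_B$. Thus there is $c_0\in(0,1]$ such that, whenever $|\varrho-1|\le c_0\varepsilon$, some model in $\mathbb M_\varepsilon$ has $G(s)$ equal to $\varrho$ times its nominal value. By (3) and Lemma 1(b), the nominal $\chi$ satisfies
$$\chi(s,\varrho\lambda)\ne0\quad\text{for } s\in\mathbb C_+,\ |s-\mathbf i\omega_j|\le r,\ \lambda\in\Lambda_\gamma,\ |\varrho-1|\le c_0\varepsilon.\tag{16}$$

*Step 2: proof of (14).* Let $\theta=c_0\varepsilon/4$. Any $t$ with $|\arg t|\le\pi/2+\theta$ can be written as $t'e^{\mathbf i\varphi}$, with $\operatorname{Re}t'\ge0$ and $|\varphi|\le\theta$. Replacing $t'$ by $t$ changes the numerator and the denominator of $\lambda(t')$ by relative amounts of at most $\theta$. So $\lambda(t)=\varrho\lambda(t')$ with $|\varrho-1|\le4\theta$.

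By (16) and Lemma 4(a), all eigenvalues of $Y(s)$ lie in the sector $|\arg z|\le\pi/2-\theta$, for $s$ as in (16). This sector is convex. Hence their mean $Z$ has margin $\theta$ on the closed right half of each disc, and $|Z(s)|\ge\rho(Y(s))\sin\theta/m$.

Let $\nu$ be the smallest number of numerator roots of $Z$ in any one of the open discs. Lemmas 3(a) and 4 give
$$\frac{c\,\theta}{\gamma\hat g}\le\theta^{-2\nu}e^{11(n+d)}.\tag{17}$$
Since $2k\nu\le n+d$, (14) follows.

*Step 3: proof of (15).* If $m=1$, then $|Z|=\rho(Y)$, and the factor $\theta$ on the left of (17) can be omitted. Also $Z=\chi(\cdot,2\gamma)/\chi(\cdot,1)$. It remains to show that $\chi(\cdot,2\gamma)$ has at most $d$ roots in the discs when $\gamma\hat g$ is below a constant depending on $d$.

Let $\|\cdot\|$ denote the sum of the moduli of the coefficients. Since $\chi(\cdot,1)$ is Hurwitz, Lemma 4(c) with $s_1=1$ gives
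$$\|\chi(\cdot,1)\|\le2^{n+d}|\chi(1,1)|\le c'2^{n+d}\hat g\,\|\chi(\cdot,2\gamma)\|.$$
Since $\chi$ is affine in $\lambda$,
$$\chi(s,2\gamma)=(1-2\gamma)\det(sI-A_0)\det(sI-A_c)+2\gamma\chi(s,1).$$
Suppose the claim fails along a sequence with $d$ fixed and $\gamma\hat g\to0$. A subsequence of $\chi(\cdot,2\gamma)/\|\chi(\cdot,2\gamma)\|$ converges to a nonzero polynomial of degree at most $n+d$. This limit is divisible by $\det(sI-A_0)$ and has at least $d+1$ further roots in the closed discs, which is impossible. ∎

### B. A Design with the Same Leading Term

Treating the $m$ channels separately would multiply the order by $m$. The next design avoids this by letting each oscillator serve all channels.

**Theorem 3.** Under the assumptions of this section, let $\ell\ge1$ be an integer with $\gamma\ge(c_2\varepsilon)^{2\ell}$. Then Problem 1 for $\mathbb M_\varepsilon$ is solved by an output feedback controller of order $2k(\ell+2m-2)$, whose gain can be made arbitrarily small.

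*Proof.* We apply Lemma 5 with $\Pi_j=P_0(\mathbf i\omega_j)^{-1}$ and $\nu_j=\ell+m-2$. Then $\Theta=\lambda^{-1}(I+O(\varepsilon))$. By (4), $\operatorname{Re}\lambda^{-1}\ge(1+\gamma|\lambda|^{-2})/2$.

Put $\mu=\lambda^{-1}-1/4$, $a=|\mu|$ and $Q_h=R_h+I/4$. Since $|\lambda|^{-1}/2\le a\le|\lambda|^{-1}$, we obtain
$$\Theta+R_h=\mu I+Q_h+\Delta,\qquad \operatorname{Re}\mu\ge\gamma a^2/2,\qquad |\Delta|\le\bar\varepsilon a,\tag{18}$$
where $\bar\varepsilon=c\varepsilon$. Define $\kappa$ and $c_2$ by
$$\kappa=(64m\bar\varepsilon)^{-2}(m+1)^{-m}=(c_2\varepsilon)^{-2},$$
and take $\varepsilon_0$ so small that $\kappa\ge2$.

*Step 1: choice of the steps.* Let $q_1\ge\dots\ge q_m$ be the eigenvalues of $Q_{h-1}$. Let $f_h$ be the sum of a corresponding real orthonormal eigenbasis, and let $b_h=\kappa q_1$. The eigenvalues $q_i'$ of $Q_h$ satisfy
$$\kappa q_1\le q_1'\le(m+1)\kappa q_1,\qquad q_i/(m+1)\le q_{i+1}'\le q_i .$$
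The last upper bound is eigenvalue interlacing. For the last lower bound, restrict $Q_h$ to the span of the first $i+1$ eigenvectors of $Q_{h-1}$. In these coordinates, the Cauchy–Schwarz inequality gives
$$x^TQ_hx\ge q_i\big[x_1^2+\dots+x_i^2+(x_1+\dots+x_{i+1})^2\big]\ge q_i|x|^2/(m+1).$$

Let $\tau_h$ be the largest eigenvalue of $Q_h$, with $\tau_h=1/4$ for $h\le0$. By induction, the $i$th eigenvalue of $Q_h$ lies between $(m+1)^{1-i}\tau_{h-i+1}$ and $\tau_{h-i+1}$. Hence consecutive eigenvalues always have ratio at most $(m+1)^m\kappa=(64m\bar\varepsilon)^{-2}$. The smallest eigenvalue $q_*$ of $Q_{\ell+m-2}$ satisfies
$$q_*\ge\tfrac14(m+1)^{1-m}\kappa^{\ell-1}\ge\bar\varepsilon^2\kappa^\ell\ge\bar\varepsilon^2/\gamma.\tag{19}$$

*Step 2: the first condition in (9).* Let $w=(\Theta+R_{h-1})^{-1}f_h$. By (18), $|w|\le2\sqrt m/a$ and
$$\operatorname{Re}f_h^Tw\ge w^*Q_{h-1}w-\bar\varepsilon a|w|^2,\qquad \bar\varepsilon a|w|^2\le4m\bar\varepsilon/a.\tag{20}$$
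If $a\le q_m$, then $\operatorname{Re}f_h^Tw\ge0$. If $a>4m\bar\varepsilon b_h$, then $b_h\operatorname{Re}f_h^Tw>-1$. The condition holds in both cases.

In the remaining case, $q_m<a\le4m\bar\varepsilon\kappa q_1$. By the bound on consecutive ratios and the choice of $\kappa$, some $i$ satisfies $\min(q_i/a,a/q_i)\ge64m\bar\varepsilon$. In the eigenbasis,
$$(\mu+q_i)w_i=1-(\Delta w)_i,\qquad |\Delta w|\le2\sqrt m\,\bar\varepsilon\le1/2.$$
Therefore
$$w^*Q_{h-1}w\ge\frac{q_i}{4(a+q_i)^2}\ge\frac1{16a}\min\Big(\frac{q_i}a,\frac a{q_i}\Big)\ge\frac{4m\bar\varepsilon}a .$$
By (20), $\operatorname{Re}f_h^Tw\ge0$ again.

*Step 3: the second condition in (9).* By (18) and (19), the eigenvalues of the Hermitian part of $\Theta+R_{\nu_j}$ are at least
$$q_*+\gamma a^2/2-\bar\varepsilon a\ge q_*-\bar\varepsilon^2/(2\gamma)>0.$$
Lemma 5 completes the proof. ∎

Fix a gain bound $g_0\in(0,\infty)$. By Theorems 2 and 3, the least order $d^*$ for $\mathbb M_\varepsilon$, under either type of feedback, satisfies
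$$\frac{k\ln\frac1{(1+g_0)\gamma}}{\ln\frac1{c_1\varepsilon}}-n-k\ \le\ d^*\ \le\ \frac{k\ln\frac1\gamma}{\ln\frac1{c_2\varepsilon}}+2k(2m-1).\tag{21}$$
For $m=1$ and fixed $d\ge2k$, the largest tolerable error lies between two constant multiples of $\gamma^{1/(2\lfloor d/(2k)\rfloor)}$ as $\gamma\to0$. Thus the classical order $2k$ tolerates errors of size $\sqrt\gamma$, and twice that order tolerates errors of size $\gamma^{1/4}$.

**Remark 4.** The design of [5] has fixed order and a gain proportional to $1/\gamma$. By (14), for a fixed model error and a fixed order, no controller (2) can have a gain that grows more slowly. For nonminimum phase followers under output feedback, $\hat g=1$, so no gain can compensate for a fixed order.

For other followers, the gain restriction in Theorem 1 cannot in general be removed. Let $P=b/(s+a)$, with $a$ and $b$ in compact positive intervals. Every static gain $K=R>0$ is stabilizing on $\Lambda_\gamma$. If $R>c'/\gamma$, the undamped step (10) with $U=V=1$ satisfies (12) at each frequency. This gives order $2k$ with gain $O(1/\gamma)$.

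**Remark 5.** The growth requires both model error and directed cycles. If $\mathbb M=\{M_0\}$, then $\Theta=\lambda^{-1}I$, and Lemma 5 applies with $\nu_j=0$. If the digraph is acyclic, or the weights among followers are symmetric, then $\sigma(\hat H)$ is real. The proof of Lemma 5 then applies on $\Lambda_\gamma\cap\mathbb R$, again with $\nu_j=0$ for small $\varepsilon$. TABLE II summarizes the comparison.

**TABLE II. Controller order under a fixed gain bound**

| Model | Graphs with gap at least $\gamma$ | Order |
|---|---|---|
| Exact | All | $2km$ suffices |
| Small error $\varepsilon$ | Acyclic or undirected | $2km$ suffices |
| Small error $\varepsilon$ | All | Least order is $\dfrac{k\ln(1/\gamma)}{\ln(1/\varepsilon)+O(1)}+O(1)$ |

## V. Conclusions

We have studied the CORP for stable square followers whose model is known only up to a set, with a sinusoidal leader and a common linear time-invariant controller driven by relative measurements. Under a gain bound and a fixed small model error, the least controller order grows logarithmically with the inverse spectral gap. For SISO followers under output feedback and Assumption 3, the exact constant is determined by the phase uncertainty at the leader's frequencies. For MIMO followers, the leading term for small errors is independent of the number of outputs.

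The designs rely on separated time scales, and no convergence rate is claimed. The lower bounds do not cover controllers that differ between followers, use additional absolute measurements, exchange their states, or are nonlinear or time-varying.
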